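# MINIMAX DETECTION FOR ELLIPSOIDS BY POLYNOMIAL TESTS: SHARP LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test that the mean of a Gaussian sequence is zero against an $l_q$-ellipsoid with an $l_p$-ellipsoid removed, $0<p,q<\infty$. Ingster and Suslina found the sharp minimax asymptotics in this problem. In their degenerate region and in their Gaussian region $G_2$ they used thresholding and transcendental statistics. We determine what can be achieved in these two regions by tests based on the sign of an arbitrary polynomial of even degree $k$.

In the degenerate region, with effective dimension $n$, we find the sharp asymptotics for all $k\ge c\log n$. At the critical radii, polynomial tests attain the minimax error if and only if $k\ge\frac12\log n-o((\log n)^{2/3})$. In the region $G_2$ there is an explicit critical degree $m$. For fixed $k>m$ we obtain sharp Gaussian asymptotics, with a constant strictly worse than the minimax one. For fixed $k<m$ either the rate is slower by a power of the noise level, or the problem is trivial. The main tool is a bound for the zeros of a Gaussian polynomial on coordinate lines.

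**AMS Subject Classification.** 62G10, 62G20.

## 1. Introduction

### 1.1. Setting

Let $x=\xi+v$, where the $\xi_i$ are independent standard Gaussian variables and $v\in l_2$. Write $P_v$ for the law of $x$. We test $v=0$ against $v\in V$ at a fixed level $\alpha\in(0,1)$.

Let $\mathcal P_k$ be the closure in $L_2(P_0)$ of the polynomials of degree at most $k$ in finitely many coordinates. A *test of degree $k$* is a finite convex combination of indicators $\mathbf 1\{Q>0\}$ with $Q\in\mathcal P_k$. No symmetry or additivity of $Q$ is assumed, and $Q$ may depend on all parameters of the problem. Put
$$\beta_k(\alpha,V)=\inf_\psi\sup_{v\in V}E_v(1-\psi),$$
where $\psi$ runs over the tests of degree $k$ with $E_0\psi\le\alpha$. The infimum over all tests of level $\alpha$ is denoted by $\beta_\infty$.

Throughout, finite degrees $k$ are positive even integers. We write $\Phi$ for the standard Gaussian distribution function and $T_\alpha=\Phi^{-1}(1-\alpha)$.

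### 1.2. Alternatives

Fix $\kappa=(p,q,r,s)$ with $0<p,q<\infty$. Let $\varepsilon\to0$ and $\rho=\rho_\varepsilon\to0$, and consider
$$V_\varepsilon=\Big\{v\in l_2:\ \sum_i i^{rp}|v_i|^p\ge(\rho/\varepsilon)^p,\quad \sum_i i^{sq}|v_i|^q\le\varepsilon^{-q}\Big\}.$$
A general outer radius is absorbed by rescaling $\varepsilon$ and $\rho$. Put $\lambda=sq-rp$ and $\mu=pq(s-r)$. If $\lambda>0$, put
$$a=\frac{2sq+1}{2\lambda},\qquad b=a-1=\frac{2rp+1}{2\lambda},\qquad m=pa-qb=\frac{2\mu+p-q}{2\lambda}.$$
If $s>r$, put
$$n=\rho^{-1/(s-r)},\qquad z=n^{-s}/\varepsilon,\qquad \ell=\log n.$$
In this case $v\in V_\varepsilon$ means
$$\sum_iA_i\ge1\ge\sum_iB_i,\qquad A_i=(i/n)^{rp}|v_i/z|^p,\quad B_i=(i/n)^{sq}|v_i/z|^q.\tag{1.1}$$
In particular, $V_\varepsilon$ contains the vectors $(i/n)^{-r}z\,e_i$ for $i\le n$, where $e_i$ are the coordinate vectors.

We study two regions from the classification of Ingster and Suslina [7]. For finite $p,q$ they are
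$$\Xi_D=\{s>r>0,\ \lambda\le0\},\qquad \Xi_{G_2}=\{\lambda>0,\ 2rp+1>0,\ m>2\}.$$
Theorems 3 and 4 of [7] state that
$$\beta_\infty(\alpha,V_\varepsilon)=(1-\alpha)\Phi(\sqrt{2\ell}-z)+o(1),\qquad\kappa\in\Xi_D,\tag{1.2}$$
$$\beta_\infty(\alpha,V_\varepsilon)=\Phi\big(T_\alpha-\sqrt{d(\kappa)}\,\rho^{pa}\varepsilon^{-m}\big)+o(1),\qquad\kappa\in\Xi_{G_2},\tag{1.3}$$
where $d(\kappa)>0$. In the notation of [7], $m=B_2(\kappa)/2$.

### 1.3. Discussion

The errors (1.2) and (1.3) cannot be lowered, but one may hope to attain them by algebraically simpler tests. In the other main Gaussian region, weighted chi-square tests are asymptotically minimax when $p\le\min(2,q)$ [7, Sect. 3.1]. For $p=2>q$, Lepski and Spokoiny [11] used thresholding to reach the optimal rate. Cai and Low [3] proved that quadratic rules can be rate-suboptimal in the related problem of estimating a quadratic functional.

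Polynomial tests are usually assessed through the norm of the projection of the likelihood ratio on $\mathcal P_k$; see Kunisky, Wein and Bandeira [10]. This norm compares means with standard deviations and does not by itself bound the errors of $\mathbf 1\{Q>0\}$. The closest results that we know on the errors themselves are the following.

- Diakonikolas, Kane, Liu and Pittas [5] proved lower bounds for all polynomial threshold tests in non-Gaussian component analysis.
- Hsieh *et al.* [6] treated symmetric polynomials of degree $O(\log n/\log\log n)$ in $n$ Gaussian variables, with extra noise added to the alternative.
- Moitra and Wein [13] obtained an exact error curve for efficient tests in the spiked Wigner model, conditionally on a conjecture.

The bounds below are unconditional and hold for all polynomials of the given degree. In Theorems 1 and 2 they give the error probability itself, at logarithmic and at fixed degrees respectively. We know of no earlier sharp bounds of this kind for these alternatives.

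### 1.4. Structure of the paper

Sections 2 and 3 contain the results, and Section 4 the tests. The bound on zeros is proved in Section 5, and the theorems in Sections 6–8. We do not treat the other regions of [7], Besov bodies, or the single degree $k=m$ when $m$ is an even integer.

**Remark 1.1.** For $Q\in\mathcal P_k$ with $E_0Q^2=1$ we use the standard inequalities [8] and the Carbery–Wright inequality [4]:
$$\sum_iE_0(\partial_iQ)^2\le k,\qquad \|Q\|_4\le3^{k/2},\qquad P_0(|Q|\le\eta)\le Ck\eta^{1/k}.\tag{1.4}$$
Our lower bounds estimate the Bayesian second kind error of $\mathbf 1\{Q>0\}$, uniformly in $Q$, by a convex decreasing function of its size. Hence they extend to convex combinations.

It also suffices to consider nonzero $Q$ in finitely many variables. Indeed, $P_0(Q=0)=0$ for $Q\ne0$ by (1.4). So approximation in $L_2(P_0)$ gives convergence of the indicators in probability, under $P_0$ and under every mixture of the $P_v$.

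## 2. Growing degrees: degenerate type

Define an even continuous function, increasing in $|t|$, by
$$W_k(t)=\begin{cases}e^{t^2/4},&|t|\le2\sqrt k,\\ \exp\{k(\theta+\tfrac12+\tfrac12e^{-2\theta})\},&|t|=2\sqrt k\cosh\theta,\ \theta\ge0.\end{cases}$$
For $t\ge2\sqrt k$ we have $W_k'(t)=\sqrt k\,e^{-\theta}W_k(t)$ and $k/t\le\sqrt k\,e^{-\theta}\le t/2$. Therefore $W_k(t)\le e^{t^2/4}$ and
$$W_k(t')\ge(t'/t)^kW_k(t),\qquad t'\ge t\ge2\sqrt k.\tag{2.1}$$

Let $\tau=\tau_k(n)>0$ solve $W_k(\tau)=\sqrt n$. If $k\ge\ell/2$, then $\tau=\sqrt{2\ell}$. Otherwise
$$\tau=2\sqrt k\cosh\theta>\sqrt{2\ell},\qquad\text{where}\quad k(1+2\theta+e^{-2\theta})=\ell.\tag{2.2}$$

**Theorem 1.** *Let $\kappa\in\Xi_D$, let $k=k_\varepsilon\to\infty$, and put $\delta=\min(k,\ell)^{-3/4}$. There is $C=C(\kappa)$ such that*
$$(1-\alpha)\Phi(\tau-z-C\delta\tau)-o(1)\le\beta_k(\alpha,V_\varepsilon)\le(1-\alpha)\Phi(\tau-z+C\delta\tau)+o(1).$$
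*If $\liminf k/\ell>0$, then $\delta\tau\to0$, and so*
$$\beta_k(\alpha,V_\varepsilon)=(1-\alpha)\Phi(\tau_k(n)-z)+o(1).$$

**Corollary 2.1.** *Let $\kappa\in\Xi_D$ and $z=\sqrt{2\log n}+O(1)$. Then $\beta_{k_\varepsilon}(\alpha,V_\varepsilon)-\beta_\infty(\alpha,V_\varepsilon)\to0$ if and only if*
$$\big(\tfrac12\log n-k_\varepsilon\big)_+=o\big((\log n)^{2/3}\big).$$

Both statements are proved in Section 6. For example, at $k\sim\frac14\log n$ the detectable amplitude $z$ is about $1.62$ times the minimax one. For $k=o(\log n)$ this ratio tends to infinity.

## 3. Fixed degrees

### 3.1. Gaussian type

For even $k$ and for $k=\infty$ put
$$K_k(t)=\sum_{j\text{ even},\ 2\le j\le k}\frac{t^j}{j!},\qquad f_y(t)=y^{rp}t^p-y^{sq}t^q,$$
$$\gamma_k(y)=\sup_{t>0}\frac{(f_y(t))_+}{\sqrt{K_k(t^2)}},\qquad\Gamma_k=\int_0^\infty\gamma_k^2(y)\,dy.$$

**Theorem 2.** *Let $\kappa\in\Xi_{G_2}$, and let $k>m$ be fixed (even or infinite). Then $0<\Gamma_k<\infty$ and*
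$$\beta_k(\alpha,V_\varepsilon)=\Phi(T_\alpha-u_k)+o(1),\qquad u_k=\frac{b^b}{a^a\sqrt{\Gamma_k}}\,\rho^{pa}\varepsilon^{-m}.$$
*As $k\to\infty$, the constants $\Gamma_k$ decrease strictly to $\Gamma_\infty$.*

The proof is in Section 7. The case $k=\infty$ is the known relation (1.3), with a closed form for $d(\kappa)$. Since $\beta_k$ is monotone in $k$, we get the following.

**Corollary 3.1.** *Let $\kappa\in\Xi_{G_2}$ and $u_\infty\asymp1$. Then $\beta_{k_\varepsilon}(\alpha,V_\varepsilon)-\beta_\infty(\alpha,V_\varepsilon)\to0$ if and only if $k_\varepsilon\to\infty$.*

For $p=q$ we have $m=p$. For instance, $p=q=3$ gives $u_4^2/u_\infty^2\approx0.88$. For $l_2$-separation ($p=2$, $r=0$, $q<2$, $s>0$) we have $m=2+(2-q)/(2qs)$, which can be arbitrarily large.

### 3.2. Slower rates and trivial type

**Theorem 3.** *Let $k$ be fixed and finite. Assume that $\kappa\in\Xi_D$, or that $\kappa\in\Xi_{G_2}$ and $k<m$.*

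1. *Let $s>r$ and $\rho_k^*=\varepsilon^{(s-r)/(s+1/(2k))}$. Then $\beta_k(\alpha,V_\varepsilon)\to0$ if $\rho/\rho_k^*\to\infty$, and $\beta_k(\alpha,V_\varepsilon)\to1-\alpha$ if $\rho/\rho^*_k\to0$.*
2. *Let $s\le r$. Then $\beta_k(\alpha,V_\varepsilon)=1-\alpha$ for all $\varepsilon>0$ and $0<\rho<1$.*

The proof is in Section 8.

In part 1 the unrestricted rate is $\rho_m^*$ in $\Xi_{G_2}$, by (8.1) below. In $\Xi_D$ it is $\varepsilon^{(s-r)/s}$ up to a logarithmic factor. The loss is thus a power of $\varepsilon$.

Part 2 applies on a set of parameters with nonempty interior. For $\kappa=(2,1,-0.1,-0.18)$ we have $m=17$. Here tests of degree 16 do no better than a constant test, while degree 18 gives the minimax rate.

## 4. Test procedures

Let $H_j$ be the Hermite polynomials normalized by $EH_j^2(\xi_1)=1$, so that $EH_j(\xi_1+t)=t^j/\sqrt{j!}$. The upper bounds in Theorems 1, 2 and 3 come, respectively, from the statistics
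$$S_1=\sum_{i\le2n}(i/n)^{rp}H_k(x_i),$$
$$S_2=\sum_ih(i/N)\sum_{j\text{ even},\ 2\le j\le k}\frac{\zeta^j(i/N)}{\sqrt{j!}}H_j(x_i),\qquad S_3=\sum_iw(i/n)H_k(x_i).$$
Here $w(y)=y^{-1/2}\min(y^{\delta_0},y^{-\delta_0})$ with a small $\delta_0=\delta_0(\kappa,k)>0$. The functions $h,\zeta$ and the scale $N$ are defined in Section 7. We need two lemmas.

**Lemma 4.1.** *For even $k$:*

1. *$H_k(t)\ge W_k(t)/(2k^{1/4})$ for $|t|\ge2\sqrt k$;*
2. *$H_k(t)\ge-2e^k$ for all $t$;*
3. *$EH_k^2(\xi_1+t)\le(1+t^2)^k$ for all $t$.*

*Proof.* Let $t=2\sqrt k\cosh\theta$. The function $\sigma_y=(t+\sqrt{t^2-4y})/2$ decreases on $[0,k]$ and satisfies $\sigma_y=t-y/\sigma_y$. The ratios $R_j$ of consecutive monic Hermite polynomials at $t$ satisfy $R_1=t$ and $R_{j+1}=t-j/R_j$. By induction $R_{j+1}\ge\sigma_j$. Hence
$$\log(\sqrt{k!}\,H_k(t))\ge\int_0^k\log\sigma_y\,dy=k\log\sigma_k+\tfrac12(t-\sigma_k)^2.$$
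Since $\sigma_k=\sqrt k\,e^\theta$ and $k!\le e\sqrt k(k/e)^k$, part 1 follows.

Part 2 follows from part 1 and Cramér's inequality $|H_k(t)|\le2e^{t^2/4}$ [1, Sect. 22.14]. The expectation in part 3 equals $\sum_j\binom kjt^{2j}/j!$. ∎

**Lemma 4.2.** *Fix $k$. Let $S=\sum_{i,j}c_{ij}H_j(x_i)$, where $j=2,4,\dots,k$, $c_{ij}\ge0$, $\sum c_{ij}^2=1$ and $c_*=\max c_{ij}\to0$. Then, uniformly in $v\in l_2$ and in bounded $t$,*
$$P_v(S\le t)=\Phi(t-E_vS)+o(1).$$

*Proof.* Write $S(\xi+v)=S(\xi)+M+\Delta$ with $M=E_vS\ge0$. By Lyapunov's theorem $S(\xi)$ is asymptotically standard Gaussian. For every $\eta>0$,
$$E\Delta^2\le C\sum c_{ij}^2(v_i^2+v_i^{2j-2})\le C\eta+C_\eta\sum c_{ij}^2v_i^{2j-2}.$$
With $t_{ij}=c_{ij}v_i^j\ge0$ we have
$$c_{ij}^2v_i^{2j-2}=c_{ij}^{2/j}t_{ij}^{2-2/j}\le c_*^{2/k}(t_{ij}+t_{ij}^2),\qquad \sum t_{ij}\le CM.$$
Thus $E\Delta^2=o(1+M^2)$ uniformly in $v$. This gives the claim both for bounded $M$ and for $M\to\infty$. ∎

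## 5. Zeros of a polynomial on coordinate lines

For a polynomial $Q$, let $Q_i(t)$ be the value of $Q$ at $\xi$ with the $i$-th coordinate replaced by $t$.

**Proposition 5.1.** *There is an absolute constant $C$ such that, for every nonzero polynomial $Q$ of degree at most $k$, every set $J$ of $N$ indices and every $T\ge2\sqrt k$,*
$$\frac1N\sum_{i\in J}P\big(Q_i\text{ has a zero in }[-T,T]\big)\le Ck^5\Big(\frac{W_k^2(T)}{N}\Big)^{1/3}.\tag{5.1}$$

We start from Kane's relative anticoncentration inequality [9], whose proof is recalled in Step 1. Iterating it over higher derivatives, as in [5], costs a factor $k^{O(k)}$, which is too much when $k\asymp\log N$. We use only the first derivative, but at all points of $[-2\sqrt k,2\sqrt k]$. Step 4 is the weighted Bernstein–Walsh argument; cf. Mhaskar and Saff [12].

*Proof.* **Step 1.** For every $\Lambda>0$,
$$P_0(|\nabla Q|>\Lambda|Q|)\le12k^2/\Lambda.\tag{5.2}$$
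We may assume $\eta=6k/\Lambda<1$. Let $\xi'$ be an independent copy of $\xi$, and put $g(\varphi)=Q(\xi\cos\varphi+\xi'\sin\varphi)$. For each $\varphi$, the pair $(g(\varphi),g'(\varphi))$ has the law of $(Q(\xi),\langle\nabla Q(\xi),\xi'\rangle)$.

The function $e^{\mathrm ik\varphi}g(\varphi)$ is almost surely a nonzero polynomial in $e^{\mathrm i\varphi}$ with at most $2k$ roots. If $e^{\mathrm i\varphi}$ is at distance more than $\eta$ from all of them, then $|g'/g|\le k+2k/\eta\le\Lambda/2$. The remaining $\varphi$ form a fraction at most $k\eta$ of the circle. Hence
$$P\big(|\langle\nabla Q,\xi'\rangle|>\Lambda|Q|/2\big)\le k\eta.$$
Given $\xi$, we have $|\langle\nabla Q,\xi'\rangle|\ge|\nabla Q|/2$ with probability greater than $1/2$. This proves (5.2).

**Step 2.** Put $L=2\sqrt k$, $W=W_k(T)\ge e^k$ and $\omega=W^2/N$. We may assume $\omega\le1$. Take $\Lambda=\omega^{-1/3}$ and let $G=\{Q\ne0,\ |\nabla Q|\le\Lambda|Q|\}$. For a small absolute constant $c$ define the random sets
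$$E_i=\{t\in[-L,L]:\ |Q_i'(t)|>cW^{-1}e^{t^2/4}|Q_i(t)|\}.$$

Let $g_i(t)=P(G^c\mid\xi_i=t)-P(G^c)$. Bessel's inequality gives $\sum_iEg_i^2(\xi_i)\le1$. Since $\int_{-L}^Le^{t^2/2}dt\le Ce^{2k}$, the Cauchy–Schwarz inequality yields
$$\frac1N\sum_{i\in J}\int_{-L}^L|g_i(t)|\,dt\le Ce^kN^{-1/2}\le C\omega^{1/2}.$$
Moreover,
$$P(t\in E_i)\le P(G^c)+|g_i(t)|+c^{-2}W^2e^{-t^2/2}E\big[(\partial_iQ/Q)^2\mathbf 1_G\mid\xi_i=t\big].$$
Integrate in $t$, average over $i$, and use $\sum_i(\partial_iQ/Q)^2\le\Lambda^2$ on $G$. For the Lebesgue measures $|E_i|$ we get
$$\frac1N\sum_{i\in J}E|E_i|\le\frac{24Lk^2}\Lambda+C\omega^{1/2}+C\omega\Lambda^2\le Ck^{5/2}\omega^{1/3}.$$

By Markov's inequality, the average probability of $|E_i|>1/(2Lk^2)$ is at most $Ck^5\omega^{1/3}$. It remains to show that $f=Q_i$, which is almost surely a nonzero polynomial, has no zero in $[-T,T]$ when $|E_i|\le1/(2Lk^2)$.

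**Step 3.** Let $M=\max_{[-L,L]}|f|$. Split $[-L,L]$ into $8k$ intervals $I$ of length $1/L$.

The Remez inequality [2, Sect. 5.1] states that, for a polynomial of degree at most $k$, its supremum on $I$ is at most $\cosh(k\operatorname{arcosh}(2|I|/|E|-1))$ times its supremum on a measurable set $E\subset I$. For $E=I\setminus E_i$ this factor is at most $\cosh(k\operatorname{arcosh}(1+2/k^2))\le e^2$.

We apply this to $f'$. As $t^2/4$ varies by at most $1/2$ on $I$, we obtain
$$|f'(t)|\le Ae^{t^2/4}\quad\text{for all }|t|\le L,\qquad A=e^{5/2}cM/W.$$

**Step 4.** The function
$$F(u)=u^{k-1}f'\big(\sqrt k(u+u^{-1})\big)\,e^{-k(1+u^2)/2}$$
is entire. For $|u|=1$ the point $t=\sqrt k(u+u^{-1})$ lies in $[-L,L]$, and $|F(u)|=|f'(t)|e^{-t^2/4}\le A$. The maximum principle at $u=\pm e^{-\theta}$ gives
$$|f'(t)|\le Ae^{-\theta}W_k(t)=Ak^{-1/2}W_k'(|t|),\qquad|t|=L\cosh\theta.$$
Together with $\int_0^Le^{t^2/4}dt\le Ce^k$, this shows that $|f(t)-f(0)|\le C_1cM$ for $|t|\le T$, with an absolute $C_1$.

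Choose $c=1/(4C_1)$. Then $|f(0)|\ge3M/4$, and so $|f|\ge M/2$ on $[-T,T]$. ∎

**Corollary 5.1.** *Let $\Omega$ be the right-hand side of (5.1), and let $0\le z_i\le\bar z$ for $i\in J$. Then*
$$\frac1N\sum_{i\in J}P_{z_ie_i}(Q\le0)\ge P_0(Q\le0)\,\Phi(T-\bar z)-\Omega-3\Phi(-T).$$

*Proof.* Under $P_{z_ie_i}$ the polynomial has the law of $Q_i(z_i+\xi_i')$. This value is negative when the following two events occur:

- $Q(\xi)\le0$, $|\xi_i|\le T$, and $Q_i$ has no zero in $[-T,T]$;
- $|z_i+\xi'_i|\le T$.

These events are independent. The first has average probability at least $P_0(Q\le0)-\Omega-2\Phi(-T)$. The second has probability at least $\Phi(T-\bar z)-\Phi(-T)$. ∎

## 6. Degenerate type: proof of Theorem 1

In this section the constants depend only on $\kappa$. Note that $\tau\to\infty$ and $\delta\to0$.

### 6.1. Lower bounds

We may assume $z\le2\tau$, since otherwise the claimed bound is $o(1)$. Put $T=(1-\delta)\tau$.

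If $T<2\sqrt k$, then $e^{T^2/4}=W_k(T)\le\sqrt n$. Thus $T\le\sqrt{2\ell}$, and the bound follows from (1.2).

Let $T\ge2\sqrt k$. Then $e^k\le\sqrt n$, so $\delta=k^{-3/4}$. By (2.1), $W_k(T)\le e^{-\delta k}\sqrt n$. Apply Corollary 5.1 with
$$J=\{i:(1-\delta)n<i\le n\},\qquad z_i=(i/n)^{-r}z\le(1+C\delta)z.$$
The vectors $z_ie_i$ belong to $V_\varepsilon$, and $N\ge\delta n/2$. Hence
$$\Omega\le Ck^5\big(k^{3/4}e^{-2k^{1/4}}\big)^{1/3}\to0.$$
Since $T-(1+C\delta)z\ge\tau-z-C'\delta\tau$, the lower bound follows.

### 6.2. Upper bounds

For $k\le\ell/2$, (2.1) gives
$$\tau\le2\sqrt k\,Y^{1/k},\qquad Y=\sqrt n\,e^{-k}.\tag{6.1}$$
In particular, $\delta\tau=O(\ell^{-1/4})$ if $\liminf k/\ell>0$.

If $k>\ell/2-\ell^{1/4}$, replace $k$ by the largest even $k'\le\ell/2-\ell^{1/4}$. This changes $\delta$ by a bounded factor, and (6.1) gives $\tau_{k'}\le(1+C\delta)\sqrt{2\ell}\le(1+C\delta)\tau_k$. We may therefore assume $k\le\ell/2-\ell^{1/4}$. Then $\delta=k^{-3/4}$, $\tau>2\sqrt k$ and $Y\ge\exp(k^{1/4})$, so that
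$$(k\tau)^qe^k/\sqrt n\le Ck^{3q/2}Y^{q/k-1}\to0.\tag{6.2}$$
We may also assume $z\ge\tau/2$, since otherwise the constant test suffices.

Consider the test
$$\psi=\alpha'+(1-\alpha')\mathbf 1\{S_1>k\sqrt n\},\qquad\alpha'=\alpha-P_0(S_1>k\sqrt n).$$
It has level $\alpha$, and $\alpha'\to\alpha$ because $E_0S_1^2\le Cn$. Fix $v\in V_\varepsilon$. The following estimates are uniform in $v$.

*Small coordinates.* By Lemma 4.1, the terms of $S_1$ with $|v_i|\le1/k$ have nonnegative means and total variance at most $Cn$. Their sum exceeds $-k\sqrt n$ with probability $1-o(1)$.

*Negative contributions of the other coordinates.* If $i\le2n$ and $|v_i|>1/k$, then $(i/n)^{rp}\le C(kz)^qB_i$, because $\lambda\le0$. By Lemma 4.1, (1.1) and (6.2), the negative parts of these terms add up to at most
$$C(kz)^qe^k=o(\sqrt n)(z/\tau)^q.$$

*Positive contributions.* Let $I=\{i:A_i>(1-\delta)B_i\}$. By (1.1), $\sum_IA_i\ge\delta$. Since $B_i\le1$, for $i\in I$ we have
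$$1-\delta<(i/n)^{-\lambda}|v_i/z|^{p-q}\le(i/n)^{-p(s-r)}.$$
Here we used that $p>q$ in $\Xi_D$. It follows that $i\le(1+C\delta)n$, and then that $|v_i|\ge(1-C\delta)z$.

Call $i\in I$ *successful* if $|x_i|\ge\max\{(1+\delta)\tau,|v_i|/2\}$. Each $i\in I$ is successful with probability at least
$$\pi_\varepsilon=\Phi\big((1-C\delta)z-(1+\delta)\tau\big)-o(1).$$
The proportion of successful indices, weighted by $A_i$, lies in $[0,1]$ and has mean at least $\pi_\varepsilon$. Therefore it is at least $\delta$ with probability at least $\pi_\varepsilon-\delta$.

By Lemma 4.1 and (2.1), a successful index contributes at least
$$(i/n)^{rp}\frac{\sqrt n}{2k^{1/4}}\Big(\frac{|x_i|}\tau\Big)^k\ge c\,k^{-1/4}(1+\delta)^{k-p}\sqrt n\,(z/\tau)^pA_i.$$
Consequently, with probability at least $\pi_\varepsilon-o(1)$,
$$S_1/\sqrt n\ge c\,\delta^2k^{-1/4}(1+\delta)^{k-p}(z/\tau)^p-o(1)(z/\tau)^q-k>k.$$
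The last inequality holds for large $k$, since $(1+\delta)^k\ge\exp(k^{1/4}/2)$, $p>q$ and $z/\tau\ge1/2$. Thus
$$E_v(1-\psi)\le(1-\alpha)\Phi\big((1+\delta)\tau-(1-C\delta)z\big)+o(1).$$
For $z\le2\tau$ this is the required bound. For $z>2\tau$ it is $o(1)$. Theorem 1 follows. ∎

### 6.3. Proof of Corollary 2.1

The case $k\ge\ell/2$ is immediate. For $\ell/5\le k<\ell/2$, the parameter $\theta$ in (2.2) is bounded, and
$$\ell/2-k=\tfrac k2(2\theta-1+e^{-2\theta})\asymp\ell\theta^2,\qquad\tau^2-2\ell=2k(\sinh2\theta-2\theta)\asymp\ell\theta^3.$$
Hence $\tau-\sqrt{2\ell}\asymp(\ell/2-k)^{3/2}/\ell$, and it remains to compare Theorem 1 with (1.2). Smaller $k$ are covered by monotonicity. ∎

## 7. Gaussian type: proof of Theorem 2

As in [7], we use three-point product priors. The kernel $\cosh t-1$ that arises there is replaced by its truncation $K_k$, as suggested by [10]. Lemma 7.2 shows that the truncated norm controls the actual errors of all polynomial tests.

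By monotonicity in $\rho$ and passage to subsequences, we may assume that $u_k$ has a limit in $(0,\infty)$. We drop the index $k$ from $K,\gamma,\Gamma$ when it is fixed.

### 7.1. Extreme problem

**Lemma 7.1.** *Let $m<k\le\infty$. The function $\gamma$ is continuous and $\gamma\le Cw$. On the interval $\mathcal Y=\{\gamma>0\}$ the supremum defining $\gamma(y)$ is attained at a unique point $\zeta(y)$, which is continuous in $y$. Put $h=\gamma/\sqrt{K(\zeta^2)}$ on $\mathcal Y$, and $h=\zeta=0$ elsewhere. Then*
$$h(y)K(\zeta(y)t)\ge f_y(t),\qquad y>0,\ t\ge0,\tag{7.1}$$
$$c_1:=\int h\,y^{rp}\zeta^p\,dy=a\Gamma,\qquad c_2:=\int h\,y^{sq}\zeta^q\,dy=b\Gamma.\tag{7.2}$$

*Proof.* Put $A=y^{rp}t^p$ and $B=y^{sq}t^q$. If $A\ge B$, then $A\le A(A/B)^{b'}$ for all $b'\ge0$. Taking $b'=b\pm\delta_0/\lambda$ gives
$$A\le y^{-1/2\mp\delta_0}\,t^{m\pm\delta_0(p-q)/\lambda}.$$
For small $\delta_0$ both exponents of $t$ lie in $(2,k)$. So on $\{A\ge B\}$ the ratio $A/(w(y)\sqrt{K(t^2)})$ is bounded, and it tends to zero uniformly as $t\to0$ or $t\to\infty$. This proves the bound on $\gamma$, its continuity, and the existence of a maximizer $\zeta$. The set $\mathcal Y$ is $(0,\infty)$ if $p\ne q$, and $(0,1)$ if $p=q$.

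Let $y\in\mathcal Y$. At a maximizer, $f_y(\zeta)=hK(\zeta^2)$ and $f_y'(\zeta)=h\zeta K'(\zeta^2)$. Thus the function $t^{-p}(hK(\zeta t)-f_y(t))$ vanishes at $t=\zeta$ together with its derivative. Up to an additive constant it is a positive combination of powers of $t$, so it is convex in $\log t$. This proves (7.1) on $\mathcal Y$. Outside $\mathcal Y$ we have $f_y\le0$.

If $\zeta_1$ is another maximizer, then (7.1) gives $K(\zeta\zeta_1)\ge\sqrt{K(\zeta^2)K(\zeta_1^2)}$. As $k\ge4$, the equality case of the Cauchy–Schwarz inequality forces $\zeta_1=\zeta$. Uniqueness implies continuity.

We have $c_2\le c_1\le C\int\gamma w<\infty$ and $c_1-c_2=\Gamma$. Multiply the first term of $f_y$ by $\vartheta>0$, and call the resulting supremum $\tilde\gamma$. The substitution $y=\vartheta^{1/\lambda}y'$ shows that $\int\tilde\gamma^2=\vartheta^{2a}\Gamma$. Since $\tilde\gamma^2\ge2\gamma\tilde\gamma-\gamma^2$, we obtain
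$$\vartheta^{2a}\Gamma\ge2(\vartheta c_1-c_2)-\Gamma,$$
with equality at $\vartheta=1$. Comparing derivatives there gives (7.2). ∎

The functions $K_k$ increase strictly to $K_\infty$, uniformly on compact sets. The proof above shows that, for fixed $y\in\mathcal Y$, the maximizers stay in a compact subset of $(0,\infty)$ as $k$ grows. Hence $\gamma_k$ decreases strictly to $\gamma_\infty$ on $\mathcal Y$. By dominated convergence, $\Gamma_k$ decreases strictly to $\Gamma_\infty$.

### 7.2. Upper bounds

Define $N$ and $h_0$ by
$$c_1N^{1+rp}h_0=(\rho/\varepsilon)^p,\qquad c_2N^{1+sq}h_0=\varepsilon^{-q}.\tag{7.3}$$
Since $a-b=1$ and $arp-bsq=-1/2$, (7.2) gives $h_0\sqrt{N\Gamma}=u_k$. As $sq+1/2>0$, we have $N\to\infty$ and $h_0\asymp N^{-1/2}$.

Let $k$ be finite. By (7.1), for $v\in V_\varepsilon$,
$$E_vS_2=\sum_ih(i/N)K(\zeta(i/N)v_i)\ge\sum_if_{i/N}(|v_i|)\ge Nh_0(c_1-c_2)=Nh_0\Gamma.$$
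The bound $\gamma\le Cw$ gives
$$E_0S_2^2=\sum_i\gamma^2(i/N)\sim N\Gamma,\qquad \max_i\gamma^2(i/N)=o(N).$$
By Lemma 4.2, the test that compares $S_2$ with its null $(1-\alpha)$-quantile has error at most $\Phi(T_\alpha-u_k)+o(1)$. Letting $k\to\infty$ gives the upper bound for $k=\infty$.

### 7.3. Lower bounds

**Lemma 7.2.** *Under a prior $\pi$ let the $v_i$ be independent, with $v_i=\pm z_i$ with probability $h_i/2$ each and $v_i=0$ otherwise. Assume that finitely many $h_i$ are nonzero, $\max h_i\to0$, $\sum h_i^2=O(1)$, and the $z_i$ are uniformly bounded. Put $\sigma_k^2=\sum h_i^2K_k(z_i^2)$. Then, for fixed $k$ and uniformly in $Q\in\mathcal P_k$,*
$$P_\pi(Q\le0)\ge\Phi(T_{\alpha_Q}-\sigma_k)-o(1),\qquad\alpha_Q=P_0(Q>0).$$
*The same bound with $\sigma_\infty$ holds for arbitrary tests.*

*Proof.* The likelihood ratio is $\prod_i(1+g_i)$, where
$$g_i=h_i\big(e^{-z_i^2/2}\cosh z_ix_i-1\big)=h_i\sum_{j\text{ even},\ j\ge2}z_i^jH_j(x_i)/\sqrt{j!}.$$
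Since $\sum E_0g_i^4\to0$, its logarithm equals $\sum g_i-\sigma_\infty^2/2+o_P(1)$ under $P_0$. The last assertion follows from the central limit theorem and the Neyman–Pearson lemma.

Write $\sum g_i=X+Y$, where $X$ contains the terms with $j\le k$ and $Y=\sum Y_i(x_i)$ contains the rest. Take any sequence of polynomials $Q\in\mathcal P_k$ with $E_0Q^2=1$. Along a subsequence, $\sigma_k\to\sigma$, $E_0Y^2\to\varsigma^2$, and $(Q,X,Y)$ converges in law under $P_0$ to some $(Q^*,X^*,Y^*)$. Here $X^*\sim N(0,\sigma^2)$ and $Y^*\sim N(0,\varsigma^2)$.

We show that $Y^*$ is independent of $(Q^*,X^*)$. The argument is Gaussian integration by parts, as in the study of asymptotic independence on Wiener chaos [14].

Replace each $H_j$ in $Y_i$ by $H_{j-1}/\sqrt j$, and call the result $G_i$. Then $Y_i=x_iG_i-G_i'$, the function $G_i$ is orthogonal to all polynomials of degree at most $k$, and $\|G_i\|_4+\|Y_i'\|_4\le Ch_i$ by (1.4). Let $Z$ be a fixed linear combination of $Q$ and $X$, and put $\chi(t)=E_0e^{\mathrm i(Z+tY)}$. Then
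$$\chi'(t)=-E_0\Big[\Big(\sum_iG_i\partial_iZ+t\sum_iG_iY_i'\Big)e^{\mathrm i(Z+tY)}\Big].$$
The second sum has mean $E_0Y^2$ and variance $O(\sum h_i^4)=o(1)$.

The terms of the first sum are orthogonal. Indeed, for $i\ne l$, every monomial of $\partial_iZ\,\partial_lZ$ has degree less than $k$ in at least one of $x_i,x_l$. By (1.4), the second moment of the first sum is therefore at most
$$C\max_ih_i^2\sum_iE_0(\partial_iZ)^2=o(1).$$
Thus $\chi'(t)=-\varsigma^2t\chi(t)+o(1)$ locally uniformly. Hence $\chi(t)=\chi(0)e^{-\varsigma^2t^2/2}+o(1)$, which proves the independence.

By (1.4), $P(Q^*=0)=0$, so $\alpha_Q\to\alpha^*=P(Q^*>0)$. Fatou's lemma, the independence and the Neyman–Pearson lemma give
$$\liminf P_\pi(Q\le0)\ge E\big[e^{X^*-\sigma^2/2}\mathbf 1\{Q^*<0\}\big]\ge\Phi(T_{\alpha^*}-\sigma).\qquad∎$$

Fix a compact interval $I\subset\mathcal Y$ and $\eta\in(0,1)$. Let $c_1(I),c_2(I)$ be the integrals (7.2) restricted to $I$. Define $N,h_0$ by (7.3) with $(1-\eta)c_1(I)$ and $(1+\eta)c_2(I)$ in place of $c_1$ and $c_2$. Take $z_i=\zeta(i/N)$ and $h_i=h_0h(i/N)$ for $i/N\in I$, and $h_i=z_i=0$ otherwise.

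The two sums in the definition of $V_\varepsilon$ have means asymptotic to $(\rho/\varepsilon)^p/(1-\eta)$ and $\varepsilon^{-q}/(1+\eta)$. Their relative variances are $O(1/(Nh_0))=o(1)$. Hence $\pi(V_\varepsilon)\to1$.

Finally, $\sigma_k^2\sim Nh_0^2\int_I\gamma^2$. So $\lim\sigma_k/u_k$ tends to 1 as $I\uparrow\mathcal Y$ and $\eta\to0$. Lemma 7.2 gives the lower bound of Theorem 2. ∎

## 8. Slower rates and trivial type: proof of Theorem 3

In both cases of the theorem, $2k\lambda<2\mu+p-q$.

### 8.1. The case $s>r$

In $\Xi_{G_2}$ we have the identities
$$mr+\tfrac12=qb(s-r),\qquad ms+\tfrac12=pa(s-r).\tag{8.1}$$
As $0<k<m$, they imply $ks+\frac12>kr+\frac12>0$. These inequalities are obvious in $\Xi_D$. Note also that
$$z^k/\sqrt n=(\rho/\rho_k^*)^{(ks+1/2)/(s-r)}.$$

*Lower bound.* Let $z^k=o(\sqrt n)$. Choose $T\to\infty$ with $z=o(T)$ and $T^k=o(\sqrt n)$. Apply Corollary 5.1 with $J=\{i:n/2<i\le n\}$ and $z_i=(i/n)^{-r}z$. Since $W_k(T)=O(T^k)$, we get $\beta_k\to1-\alpha$.

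*Upper bound.* For $v_i\ne0$ and real $t$,
$$(i/n)^{-t}|v_i/z|^k=A_i^{a_1}B_i^{-a_2},\qquad a_1=\frac{ks+t}{p(s-r)},\quad a_2=\frac{kr+t}{q(s-r)}.$$
At $t=1/2$ we have $a_1,a_2>0$ and $a_1-a_2=(2k\lambda-p+q)/(2\mu)<1$. These inequalities persist at $t=1/2\pm\delta_0$ for small $\delta_0$.

If $A_i\ge B_i/2$, then $B_i\le\min(1,2A_i)$, and so
$$w(i/n)|v_i/z|^k\ge c\min(A_i,1).$$
By (1.1), the $A_i$ over these indices add up to at least $1/2$. Therefore $E_vS_3\ge cz^k$ on $V_\varepsilon$. Also $E_0S_3^2\asymp n$ and $\max_iw^2(i/n)=o(n)$. Lemma 4.2 gives $\beta_k\to0$ when $z^k/\sqrt n\to\infty$.

### 8.2. The case $s\le r$

Here $\kappa\in\Xi_{G_2}$ and $\mu\le0$, and $p>q$ because $m>0$. Fix $\varepsilon$ and $\rho$, and let $N\to\infty$.

For $N<i\le2N$ let the $v_i$ be independent, equal to $\pm z_i$ with probability $h/2$ each and to $0$ otherwise, where
$$z_i=\rho^{1/2}\varepsilon^{-1}i^{\lambda/(p-q)},\qquad h^{-1}=\sum_{N<i\le2N}i^{\mu/(p-q)}.$$
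All other coordinates are zero.

Put $X=\sum_{v_i\ne0}i^{\mu/(p-q)}$. Then $v\in V_\varepsilon$ exactly when $\rho^{p/2}\le X\le\rho^{-q/2}$. If $\mu<0$, then $X\to1$ in probability. If $\mu=0$, then $P(X=1)\to1/e$. Hence
$$\liminf P(v\in V_\varepsilon)>0.\tag{8.2}$$

Let $\bar z=\max z_i$. We have $\bar z\to\infty$, $Nh\ge1$ and
$$Nh^2\bar z^{2k}\asymp N^{2\lambda(k-m)/(p-q)}\to0.$$
With $\nu$ denoting multi-indices, it follows that
$$\eta:=kh\bar z^{2k}\to0,\qquad\Theta:=\sum_{0<|\nu|\le k}(Ev^\nu)^2\le\exp(kNh^2\bar z^{2k})-1\to0.$$

Let $Q\in\mathcal P_k$ with $E_0Q^2=1$. Write $Q(\xi+v)-Q(\xi)=\sum_\nu q_\nu(\xi)v^\nu$, where $q_0=0$. Iterating the first inequality in (1.4) gives $\sum Eq_\nu^2\le C_k$.

The second moment matrix of $(1,v_i,\dots,v_i^k)$ is at most $\mathbf m_i\mathbf m_i^{\top}+\eta\operatorname{diag}(0,1,\dots,1)$, where $\mathbf m_i$ is the mean of this vector. Taking tensor products we obtain, for fixed $\xi$,
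$$E\Big(\sum_\nu q_\nu v^\nu\Big)^2\le\sum_\nu\eta^{|\operatorname{supp}\nu|}\Big(\sum_{\nu':\ \operatorname{supp}\nu'\cap\operatorname{supp}\nu=\emptyset}q_{\nu+\nu'}Ev^{\nu'}\Big)^2\le\big(\Theta+2^k\eta(1+\Theta)\big)\sum_\nu q_\nu^2.$$
The last step is the Cauchy–Schwarz inequality, applied separately to $\nu=0$ and to $\nu\ne0$.

Thus $Q(\xi+v)-Q(\xi)\to0$ in $L_2$, uniformly in $Q$. By the last inequality in (1.4), $Q(\xi+v)$ and $Q(\xi)$ have the same sign with probability $1-o(1)$. By (8.2) this remains true conditionally on $v\in V_\varepsilon$, an event independent of $\xi$.

Letting $N\to\infty$ gives $\beta_k(\alpha,V_\varepsilon)\ge1-\alpha$. The constant test gives equality. ∎
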